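\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\de}{\,\mathrm d}
\newcommand{\veps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cuF}{\mathscr F}
\newcommand{\cuL}{\mathscr L}
\newcommand{\ind}{\mathsf s}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\aent}{\alpha_{\rm ent}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Projection pursuit with many directions:\\
Which laws can a projection of Gaussian data have?}
\author{Claude}
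\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an $n\times d$ standard Gaussian matrix, and let $W$ be an orthonormal $m$-frame chosen after looking at $X$. Which laws can the projected data $XW$ have?

We answer this question up to a factor $O(\log 2m)$ in $d$, for every $n$ and every $m$ with $m\log^2(2m)\le cd$. The answer is given by one index, which measures the $\chi^2$ distance from the Gaussian after anisotropic smoothing. The law of $XW$ always has index at most $d+1$. Conversely, every law on $\R^{n\times m}$ with index at most $cd/\log(2m)$ is the law of some $XW$, up to an exponentially small error in total variation. No convexity, regularity or product structure is assumed. In dual form this is a theorem of Kahn--Kalai type: a closed set either contains a projection of the data with high probability, or is excluded in a slightly smaller dimension by a sum of squares of polynomials.

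In the proportional regime, we deduce an entropy formula for the feasibility threshold of every distribution on $\R^m$, accurate up to a factor $O(\log 2m)$. In supervised learning, we show that a network with orthonormal first layer and any sufficiently symmetric, nondegenerate readout interpolates order $md/\log m$ labels, for widths up to order $d/\log^2 d$.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{A null model in finite dimension}

Projection pursuit \cite{FT74} searches a data set for a linear view in which it looks far from Gaussian. To judge such a view, one needs to know what the same search can extract from noise. Let $X\in\R^{n\times d}$ have i.i.d.\ rows $x_i\sim\mathsf N(0,I_d)$, and let $O(d,m)=\{W\in\R^{d\times m}:W^\top W=I_m\}$. Non-Gaussian views $XW$ do exist when $n$ is comparable to $d$ \cite{DF84,BKN18}.

Montanari and Zhou \cite{MZ22} studied the set $\cuF_{m,\alpha}$ of distributions on $\R^m$ that are weak limits, in probability, of the empirical distribution of the rows of $XW$. Here $W\in O(d,m)$ may depend on $X$, $n/d\to\alpha$, and $m$ is fixed. They obtained outer bounds in terms of Wasserstein distance, relative entropy and information dimension, and an inner bound for centered distributions at finite $\chi^2$ distance from the Gaussian. The two sides involve different functionals and are comparable only for special targets. The restriction to fixed $m$ also matters, because in supervised learning $m$ is the width of a network.

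We consider the finite-dimensional question behind $\cuF_{m,\alpha}$, and keep the whole matrix $XW$. For $d\ge m$ define
\[
\cuL_d:=\big\{\Law(XW):\ W\in O(d,m)\text{ is random and depends on $X$ in an arbitrary way}\big\}.
\]
Let $\cV$ be the set of $m\times m$ matrices with $\|V\|_\op<1$, and let $\gamma$ be the standard Gaussian measure. For a probability measure $\mu$ on $\R^{n\times m}$ and $V\in\cV$, put
\[
\mu_V:=\Law\big(ZV+G(I-V^\top V)^{1/2}\big),\qquad \ell(V):=-\log\det(I-V^\top V),
\]
where $(Z,G)\sim\mu\otimes\gamma$. The \emph{smoothing index} of $\mu$ is
\begin{equation}\label{eq:index}
\ind(\mu):=\sup_{V\in\cV}\ \frac{\log\big(1+\chi^2(\mu_V\|\gamma)\big)}{1+\ell(V)}\, .
\end{equation}
It can be finite when $\mu$ is singular. Throughout, $L:=\lceil\log_2(2m)\rceil$. Our results are the following.
\begin{description}
\item[Characterization of projected laws.] Every $\mu\in\cuL_d$ has $\ind(\mu)\le d+1$. If $d\ge CmL^2$, every $\mu$ with $\ind(\mu)\le cd/L$ is within $e^{-cd/L}$ of $\cuL_d$ in total variation. The second statement is our main theorem.
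\item[Completeness of polynomial certificates.] A dimension count shows that $XW$ avoids any set on which a sum of squares of small weighted Gaussian mean is large. Up to the factor $CL$ in $d$, this is the only obstruction.
\item[Matching bounds on $\cuF_{m,\alpha}$.] For every distribution $P$ on $\R^m$, the feasibility threshold lies between $c\,\aent(P)/L$ and $\aent(P)$, where $\aent$ is an explicit entropy functional.
\item[Interpolation at large width.] For any nondegenerate readout with enough symmetry, an orthonormal first layer can fit order $md/L$ labels. This holds up to sample sizes of order $d^2/\log^3d$.
\end{description}

\subsection{Earlier work}

A Parisi-type formula for the support function of $\cuF_{m,\alpha}$ was conjectured in \cite{MZ24}. That paper and \cite{HSS26} describe the projections found by message passing and by Lipschitz algorithms. For $m=1$, exact variational formulas have recently been proved for the free energy with a bounded continuous potential \cite{Ope26} and for the ground state of a step potential \cite{Xie26}. Where they apply, these formulas are more precise than our bounds. They concern a single direction, objectives that are sums over rows, and the proportional limit. Gordon's inequality \cite{Gor88} bounds the probability that a random subspace meets an arbitrary cone, and it locates the threshold when the cone is convex \cite{ALMT14}. Our contribution is a two-sided result for arbitrary targets that is uniform in the number of directions, up to logarithms. Its inner bound produces the target law itself, with no perturbation of the matrix entries.

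The model for our argument is the theory of thresholds for random subsets. The expectation threshold conjecture of Kahn and Kalai \cite{KK07} was proved in \cite{PP24}. Talagrand's fractional version \cite{Tal10} had been settled in \cite{FKNP21}, building on \cite{ALWZ21}. We take from these works the duality between covers and spread measures, and the idea of shrinking a residual over logarithmically many rounds. Obtaining the residual from a posterior sample in a planted model is an idea of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ22}. Section~\ref{sec:ideas} explains what has to change over the reals.

Sections~\ref{sec:outer}, \ref{sec:inner} and \ref{sec:sup} state the outer bounds, the inner bounds and the application to supervised learning. Full proofs are in the appendices.

\subsection*{Notations}

The letters $C,c$ denote positive absolute constants. We use $\gamma$ for the standard Gaussian measure on any space of matrices, and $\|\cdot\|_q$, $\langle\cdot,\cdot\rangle$ for the norms and inner product of functions under $\gamma$. Singular values are listed as $\sigma_1\ge\sigma_2\ge\cdots$. We write $[Y,G]$ for concatenation of columns and $\de W$ for the Haar probability measure on $O(d,m)$. A matrix $x$ with $d\ge m$ columns \emph{reaches} $A\subseteq\R^{n\times m}$ if $xW\in A$ for some $W\in O(d,m)$. If $A$ is closed, this is a closed condition on $x$, and we set
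\[
\pi_d(A):=\P(X\text{ reaches }A),\qquad X\in\R^{n\times d}.
\]
This probability is nondecreasing in $d$.

\section{Outer bounds: Unsupervised learning}\label{sec:outer}

\subsection{$\chi^2$ outer bound for general $m$}

\begin{thm}[$\chi^2$ outer bound]\label{thm:outer}
If $\mu\in\cuL_d$, then $1+\chi^2(\mu_V\|\gamma)\le\det(I-V^\top V)^{-(d+1)}$ for all $V\in\cV$. In particular, $\ind(\mu)\le d+1$.
\end{thm}

\begin{rem}\label{rem:shift}
Let $\mu$ be $\gamma$ translated by a matrix $M$. The numerator in \eqref{eq:index} is $\|MV\|_{\rm F}^2$, so $\ind(\mu)$ is of order $\|M\|_\op^2$. Scalar matrices $V$ would only detect $\|M\|_{\rm F}^2/m$. This is why the smoothing must be anisotropic.
\end{rem}

\subsection{Polynomial certificates}

A polynomial $p$ on $\R^{n\times m}$ has \emph{profile} $r\in\{0,1,\dots\}^m$ if, for some orthogonal $O\in\R^{m\times m}$ and all $j$, the polynomial $Z\mapsto p(ZO)$ has degree at most $r_j$ in the $j$-th column of $Z$. Put $N_d(r):=\prod_{j\le m}\binom{d+r_j}{d}$.

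\begin{defn}[Certificate]
A \emph{$d$-certificate} for $A\subseteq\R^{n\times m}$ is a finite family of polynomials $p_k$, with profiles $r^{(k)}$, such that $\sum_kp_k^2\ge1$ on $A$. Its \emph{cost} is $\sum_kN_d(r^{(k)})\|p_k\|_2^2$.
\end{defn}

\begin{prop}\label{prop:cert}
If a closed set $A$ has a $d$-certificate of cost $\delta$, then $\pi_d(A)\le\delta$.
\end{prop}

\subsection{Entropy outer bound in the proportional regime}

For a distribution $P$ on $\R^m=\R^{1\times m}$, define $P_V$ as above and set
\[
\aent(P):=\sup\Big\{\alpha\ge0:\ \alpha\,\KL(P_V\|\gamma)\le\tfrac12\ell(V)\ \text{ for all }V\in\cV\Big\}.
\]

\begin{thm}[Entropy outer bound]\label{thm:KLouter}
If $P\in\cuF_{m,\alpha}$, then $\alpha\le\aent(P)$.
\end{thm}

\section{Inner bounds: Unsupervised learning}\label{sec:inner}

Each of the three bounds above has a converse.

\subsection{Inner bound for general $m$}

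\begin{thm}[Realization of a prescribed law]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n,m\ge1$. Let $s\ge mL$ and $d\ge CLs$. For every probability measure $\mu$ on $\R^{n\times m}$ with $\ind(\mu)\le s$, there is a coupling of the Gaussian matrix $X\in\R^{n\times d}$, a matrix $Z\sim\mu$ and a frame $W\in O(d,m)$ such that
\[
\P(XW=Z)\ge1-e^{-s}.
\]
\end{thm}

\begin{rem}
Some probability of failure is unavoidable. For instance, $\gamma$ conditioned on $Z_{11}\ge1$ has bounded index, but $\|x_1\|<1$ with positive probability. We do not know whether the factors $L$ are needed. The theorem asserts existence and gives no efficient way to find $W$.
\end{rem}

\subsection{Completeness of polynomial certificates}

\begin{thm}\label{thm:complete}
Let $s\ge mL$ be an integer and $d\ge CLs$. For every closed $A\subseteq\R^{n\times m}$, either $A$ has an $s$-certificate of cost at most $e^{-s}$, or $\pi_d(A)\ge1-e^{-s}$.
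\end{thm}

Let $d_*(A)$ be the least $d\ge m$ with $\pi_d(A)\ge1/2$. Let $d_{\rm cert}(A)$ be the least $d\ge m$ for which $A$ has no $d$-certificate of cost below $1/2$. Proposition~\ref{prop:cert} and Theorem~\ref{thm:complete} give
\[
d_{\rm cert}(A)\le d_*(A)\le CL\max\{d_{\rm cert}(A),\,mL\}.
\]
This has the form of the theorem of \cite{FKNP21}, with $m$ in the role of the size of the minimal sets.

\begin{rem}
Suppose a projection is declared significant when it falls in $A$, and this test keeps its level however the projection is selected. Theorem~\ref{thm:complete} says that $A$ lies inside the rejection region of a sum-of-squares test whose level, in dimension of order $d/L$, can be verified by computing Gaussian moments.
\end{rem}

\subsection{Entropy inner bound in the proportional regime}

\begin{thm}\label{thm:KLinner}
There is an absolute constant $c>0$ such that, for every $m$ and every distribution $P$ on $\R^m$, $0<\alpha\le c\,\aent(P)/L$ implies $P\in\cuF_{m,\alpha}$.
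\end{thm}

With Theorem~\ref{thm:KLouter}, this determines the feasibility threshold of every $P$ up to a factor $CL$. The target may be singular and need not be centered. For $m=1$ the threshold is within an absolute constant factor of
\[
\inf_{0<v<1}\ \frac{-\log(1-v^2)}{2\KL(P_v\|\gamma)}\,.
\]

\section{Main results: Supervised learning}\label{sec:sup}

Consider predictors $x\mapsto h(W^\top x)$, where the readout $h$ is fixed and $W\in O(d,m)$ is fitted. Call a group of orthogonal transformations of $\R^m$ \emph{nearly irreducible} if all its nonzero invariant subspaces have dimension at least $m/2$.

\begin{thm}[Interpolation with a symmetric readout]\label{thm:interp}
Let $h:\R^m\to\R$ be measurable and invariant under a nearly irreducible group. Let $\kappa\ge0$, and suppose that $\gamma(h\ge\kappa)$ and $\gamma(h\le-\kappa)$ are both at least $\theta>0$. If
\[
d\ge CmL^2\qquad\text{and}\qquad md\ge CLn/\theta,
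\]
then for each $y\in\{\pm1\}^n$, with probability at least $1-e^{-cd/L}$, there is $W\in O(d,m)$ such that $y_ih(W^\top x_i)\ge\kappa$ for all $i\le n$.
\end{thm}

For even $m$, the readout $h(z)=m^{-1/2}\sum_j(-1)^j|z_j|$ gives a ReLU network with $2m$ neurons in the bounded-weight class of \cite{MZ22}. By the central limit theorem, $\theta$ can be taken to depend only on $\kappa$ when $m$ is large. Thus, at a fixed margin, their necessary condition $md\gtrsim n$ is also sufficient up to the factor $L$. For two-layer networks, constructions with a nearly optimal number of parameters are already available \cite{BELM20,MZh22}. Theorem~\ref{thm:interp} needs neither additivity nor continuity of $h$. It applies, for example, to the parity machine $h(z)=\prod_j\operatorname{sign}(z_j)$ with $m\ge3$, and to symmetric readouts of any depth.

\section{Proof techniques}\label{sec:ideas}

\noindent\textit{Outer bounds.} For fixed $X$, the function $W\mapsto p(XW)$ lies in a rotation-invariant space of dimension at most $N_d(r)$. Its maximum is therefore controlled by its mean square, whatever the value of $n$. Summing over Hermite components gives Theorem~\ref{thm:outer}.

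\medskip\noindent\textit{Why one second moment is insufficient.} A probability $e^{-d}$ of reaching a set can be raised to nearly one by multiplying $d$ by a constant (Lemma~\ref{lem:amp}). However, already for the shift in Remark~\ref{rem:shift} with $M^\top M=sI$, the second moment method gives a probability of about $\exp(-ms^2/2d)$. This route needs $d\gtrsim\sqrt m\,s$. The difficulty is that two independent frames have a small nonzero overlap in all $m$ directions.

\medskip\noindent\textit{The residual.} We plant $Z\sim\mu$ next to a block $G$ of true data columns and draw a second solution $Z'$ from the posterior. We then write $Z'$ as a projection of $[Y,G]$, where the residual $Y$ has $m$ columns. It remains to produce $Y$ from fresh data. For random subsets, the residual is a smaller set. Here the obvious residual is $Z$ itself, because the overlap has full rank. We therefore restrict the posterior to frames that have a small prescribed overlap with a noisy copy of $Z$. This makes $Y$ a noisy copy of $Z$ in most directions, and halves the logarithm of the bound on its density (Proposition~\ref{prop:step}).

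\medskip\noindent\textit{Iteration.} A few directions may escape the smoothing, and the law of $Y$ depends on $G$. Both effects are controlled by a spread condition that is stable under data-dependent projections (Lemma~\ref{lem:adapt}). Each round uses $O(s)$ columns. The density is at most $e^{O(ms)}$ after the first round and at most $e^{O(s)}$ after $L$ rounds. At that point Lemma~\ref{lem:amp} applies.

\appendix

\section{Notations}\label{app:notation}

For $\|V\|_\op\le1$, let $T_V\phi(Z):=\E_G\,\phi(ZV+G(I-V^\top V)^{1/2})$. These operators are contractions of $L^q(\gamma)$ for $q\ge1$, with $T_VT_{V'}=T_{VV'}$ and $T_V^*=T_{V^\top}$. All densities are relative to $\gamma$ unless stated otherwise. If $\mu$ has density $f$, then $\mu_V$ has density $T_{V^\top}f$. For $V=\operatorname{diag}(v_j)$, the operator $T_V$ multiplies a Hermite polynomial with column degrees $r$ by $\prod_jv_j^{r_j}$. If $VV^\top\preceq UU^\top$, then $V=UB$ with $\|B\|_\op\le1$. Hence
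\begin{equation}\label{eq:dom}
VV^\top\preceq UU^\top\quad\Longrightarrow\quad T_V\phi=T_U\psi\ \text{ for some $\psi$ with }\|\psi\|_2\le\|\phi\|_2 .
\end{equation}
For $\veps\in[0,1)$ and $s\ge1$, define
\[
\Psi_\veps(V):=\sum_{j:\,\sigma_j(V)>\veps}\log\frac{e}{1-\sigma_j(V)},\qquad
u_s(r):=\prod_{j:\,r_j\ge1}\big(e(1+r_j/s)\big)^s .
\]
The weight $u_s$ increases with $s$, and $N_d\le u_d$. Also $u_s^2\le u_{6s}$, because $(6e)^2\le e^6$.

We use three classical inequalities. In the first two, $V$ is diagonal with entries in $[0,\rho]$. This reduces to the case $V=\rho I$ by factoring $T_V$ and using Jensen's inequality.
\begin{itemize}
\item[(G1)] $\|T_V\phi\|_4\le\|\phi\|_{1+3\rho^2}$ \cite{Nel73}.
\item[(G2)] If $\psi\ge0$, $0\le q\le p<1$ and $\rho^2\le(1-p)/(1-q)$, then $\|T_V\psi\|_q\ge\|\psi\|_p$. Here $\|\psi\|_0=\exp\int\log\psi\de\gamma$ \cite{Bor82}.
\item[(G3)] For $\rho\in[0,1]$, among indicators $f$ with a given mean, $\langle f,T_{\rho I}f\rangle$ is maximized by half-spaces \cite{Bor85}.
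\end{itemize}

\section{Proofs for Section~\ref{sec:outer}: Outer bounds}

\subsection{Proofs of Theorem~\ref{thm:outer} and Proposition~\ref{prop:cert}}

The first lemma is the standard reproducing kernel bound on a homogeneous space.

\begin{lem}\label{lem:dim}
If $p$ has profile $r$ and $x\in\R^{n\times d}$, then $\max_{W\in O(d,m)}p(xW)^2\le N_d(r)\int p(xW)^2\de W$.
\end{lem}
\begin{proof}
By right invariance of $\de W$, we may take $O=I$ in the definition of the profile. Let $\mathcal H\subset L^2(\de W)$ be the space of restrictions of polynomials with degree at most $r_j$ in the $j$-th column of $W$. It contains $W\mapsto p(xW)$, and $\dim\mathcal H\le N_d(r)$. It is invariant under the transitive left action of the orthogonal group. So for an orthonormal basis $(e_k)$, the function $\sum_ke_k(W)^2$ is constant, and integrating shows that it equals $\dim\mathcal H$. Apply Cauchy--Schwarz.
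\end{proof}

\begin{lem}\label{lem:sum}
Suppose $\int p^2\de\mu\le w(r)\|p\|_2^2$ whenever $p$ has profile $r$. Then, for $V\in\cV$ and $\phi\in L^2(\gamma)$,
\[
\int(T_V\phi)^2\de\mu\le\|\phi\|_2^2\sum_rw(r)\prod_j\sigma_j(V)^{2r_j}.
\]
\end{lem}
\begin{proof}
The hypothesis is invariant under right rotations of $\mu$, so we may assume $V=\operatorname{diag}(\sigma_j)$. For a polynomial $\phi$, write $\phi=\sum_r\phi_r$, with $\phi_r$ its Hermite component of column degrees $r$. Then
\[
\|T_V\phi\|_{L^2(\mu)}\le\sum_rw(r)^{1/2}\|\phi_r\|_2\prod_j\sigma_j^{r_j},
\]
and Cauchy--Schwarz gives the claim. Since $\|V\|_\op<1$, the functional $\phi\mapsto T_V\phi(Z)$ is continuous on $L^2(\gamma)$ for each $Z$. The general case follows by density and Fatou's lemma.
\end{proof}

For each fixed $W$ we have $XW\sim\gamma$. Lemma~\ref{lem:dim} therefore gives $\E\max_Wp(XW)^2\le N_d(r)\|p\|_2^2$. Proposition~\ref{prop:cert} follows by Markov's inequality. If $\mu\in\cuL_d$, then Lemma~\ref{lem:sum} applies with $w=N_d$, and the series sums to $e^{(d+1)\ell(V)}$. Thus
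\[
\Big(\int\phi\de\mu_V\Big)^2=\Big(\int T_V\phi\de\mu\Big)^2\le e^{(d+1)\ell(V)}\|\phi\|_2^2 .
\]
By duality this is Theorem~\ref{thm:outer}.\qed

\subsection{Proof of Theorem~\ref{thm:KLouter}}

Let $W=W_n$ witness that $P\in\cuF_{m,\alpha}$, and fix $V\in\cV$. Given $(X,W)$, draw $W'$ from the Haar measure conditioned on $\|W^\top W'-V\|_\op\le1/d$. The probability $\omega_d$ of this event does not depend on $W$. Before conditioning, $Q=W^\top W'$ has Lebesgue density proportional to $e^{-(d-2m-1)\ell(Q)/2}$ on $\cV$ \cite[Prop.~7.3]{Eat89}. Hence $-\log\omega_d\le d\,\ell(V)/2+o(d)$.

The law of $(X,W')$ is at most $\omega_d^{-1}$ times the product of the Gaussian and Haar measures. So $XW'$ has density at most $\omega_d^{-1}$. Let $i$ be an independent uniform index in $\{1,\dots,n\}$, and let $\bar P_n=\Law(x_i^\top W')$. Superadditivity and convexity of relative entropy give
\[
n\KL(\bar P_n\|\gamma)\le\tfrac d2\,\ell(V)+o(d).
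\]
Write $W'=WQ+R(I-Q^\top Q)^{1/2}$. Given $(X,W,Q)$, the frame $R$ is uniform in the orthogonal complement of $W$. We have $x_i^\top W\Rightarrow P$, and consequently $\|x_i-WW^\top x_i\|^2/d\to1$ in probability. Thus $x_i^\top R$ is asymptotically standard Gaussian and independent of $x_i^\top W$. It follows that $\bar P_n\Rightarrow P_V$. Lower semicontinuity gives $\alpha\KL(P_V\|\gamma)\le\ell(V)/2$.\qed

\section{Proofs for Section~\ref{sec:inner}: Inner bounds}

\subsection{Spread measures}

\begin{defn}
For $s\ge1$, a probability measure $\mu$ on $\R^{n\times m}$ is \emph{$s$-spread} if
\[
\int(T_V\phi)^2\de\mu\le e^{s(1+\Psi_0(V))}\|\phi\|_2^2\qquad\text{for all }V\in\cV,\ \phi\in L^2(\gamma).
\]
\end{defn}

All three inner bounds reduce to the next theorem, which is proved in Section~\ref{sec:core}.

\begin{thm}\label{thm:core}
Let $s\ge mL$ and $d\ge CLs$. If a closed set $A$ carries an $s$-spread measure, then $\pi_d(A)\ge1-e^{-s}$.
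\end{thm}

We first give ways to construct spread measures.

\begin{lem}\label{lem:poly}
(a) If $\int p^2\de\mu\le e^su_s(r)\|p\|_2^2$ whenever $p$ has profile $r$, then $\mu$ is $4s$-spread.

(b) If $\mu$ is $s$-spread and $p$ has profile $r$, then $\int p^2\de\mu\le e^su_s(r)^3\|p\|_2^2$.
\end{lem}
\begin{proof}
(a) Let $v=1-t\in(0,1)$. Since $v^{2r}\le e^{-tr}$ and $1+r/s\le(2/t)e^{tr/(2s)}$,
\[
\sum_{r\ge0}v^{2r}\big(e(1+r/s)\big)^s\le(2e/t)^s\cdot\frac4t\le(e/t)^{4s}.
\]
Use this in Lemma~\ref{lem:sum} for each nonzero singular value. A zero singular value contributes a factor $1$.

(b) Assume $O=I$, and let $V=\operatorname{diag}(v_j)$ with $v_j=r_j/(r_j+s)$. Inverting $T_V$ on the Hermite components of $p$ gives $p=T_V\phi$, where
\[
\|\phi\|_2^2\le\|p\|_2^2\prod_{j:\,r_j\ge1}v_j^{-2r_j}\le\|p\|_2^2\prod_{j:\,r_j\ge1}e^{2s}\le u_s(r)^2\|p\|_2^2 .
\]
Finally, $e^{s\Psi_0(V)}=u_s(r)$.
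\end{proof}

For positive semidefinite $U\in\cV$, let $g_U$ be the density of $\mu_U$. Its logarithm grows at most quadratically, so we can define $\iota_U:=T_U\log g_U$.

\begin{lem}\label{lem:info}
For any probability measure $\mu$, any $V$ with $VV^\top\preceq U^4$ and any $\phi\in L^2(\gamma)$, we have $\int e^{-\iota_U}(T_V\phi)^2\de\mu\le\|\phi\|_2^2$.
\end{lem}
\begin{proof}
By \eqref{eq:dom}, we may take $V=U^2$. Lemma~\ref{lem:rev} with $\psi=\phi^2$, followed by Jensen's inequality, gives
\[
e^{-\iota_U}(T_{U^2}\phi)^2\le\exp T_U\log\frac{T_U(\phi^2)}{g_U}\le T_U\Big(\frac{T_U(\phi^2)}{g_U}\Big).
\]
The $\mu$-integral of the last expression is $\int T_U(\phi^2)\de\gamma=\|\phi\|_2^2$.
\end{proof}

\begin{lem}\label{lem:reg}
If $\ind(\mu)\le s$ and $s\ge mL$, then there is a set $E$ with $\mu(E)\ge1/2$ such that $\mu(\cdot\,|E)$ is $24s$-spread.
\end{lem}
\begin{proof}
Let $\beta=(\beta_1,\dots,\beta_k)$, with $1\le k\le m$, be a tuple of points of the lattice $(2m^2)^{-1}\mathbb Z^m$. Put
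\[
S_\beta=m^{-2}I+2\sum_j\beta_j\beta_j^\top,\qquad U_\beta=\big(I-(I+S_\beta)^{-1}\big)^{1/4},\qquad t(\beta)=\sum_j\log\big(e(1+\|\beta_j\|)\big).
\]
We have $\ell(U_\beta)=\log\det(I+S_\beta)+\log\det(I+U_\beta^2)$. The first term is at most $1+\sum_j\log(1+2\|\beta_j\|^2)$. The second is at most $k+1$, since at most $k$ eigenvalues of $U_\beta^2$ exceed $1/m$. As $t(\beta)\ge k$, we get $\ell(U_\beta)\le5t(\beta)$. By Jensen's inequality and \eqref{eq:index},
\[
\int e^{\iota_{U_\beta}}\de\mu\le\int T_{U_\beta}g_{U_\beta}\de\mu=\|g_{U_\beta}\|_2^2\le e^{6st(\beta)}.
\]
Let $E=\{\iota_{U_\beta}\le12st(\beta)\text{ for all }\beta\}$. At most $(5m^2j)^m$ lattice points have norm less than $j$, and $(5m^2)^m\le e^{2s}$. Markov's inequality yields
\[
\mu(E^c)\le\sum_\beta e^{-6st(\beta)}\le\sum_{k\ge1}\Big(\sum_{j\ge1}(5m^2j)^m(ej)^{-6s}\Big)^k\le\sum_{k\ge1}(2e^{-4s})^k\le\frac12 .
\]

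Now let $V\in\cV$ have rank $k\ge1$; the case $V=0$ is trivial. Take the spectral decomposition
\[
S:=(I-VV^\top)^{-1}-I=\sum_{j\le k}b_jb_j^\top,\qquad\|b_j\|^2=\frac{\sigma_j(V)^2}{1-\sigma_j(V)^2}.
\]
Round the coordinates of $b_j$ toward zero to obtain lattice points $\beta_j$. Then $2\sum_j\|b_j-\beta_j\|^2\le m^{-2}$, so $S\preceq S_\beta$ and $VV^\top\preceq U_\beta^4$. Moreover $1+\|\beta_j\|\le2/(1-\sigma_j(V))$, so $t(\beta)\le2\Psi_0(V)$. Lemma~\ref{lem:info} gives $\int_E(T_V\phi)^2\de\mu\le e^{24s\Psi_0(V)}\|\phi\|_2^2$. Divide by $\mu(E)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:complete} and \ref{thm:KLinner}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $A$ be closed with $\mu(A)>e^{-s}$. Then $\mu(\cdot\,|A)\le e^s\mu$, so $\mu(\cdot\,|A)$ has index at most $3s$. By Lemma~\ref{lem:reg} and Theorem~\ref{thm:core}, $\pi_d(A)\ge1-e^{-s}$. Consequently
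\[
\mu(A)\le\pi_d(A)+e^{-s}\qquad\text{for every closed }A.
\]
Strassen's theorem \cite[Thm.~11]{Str65} states the following for a closed relation $\mathcal R$ between Polish spaces. If $\mu(A)\le\P(\exists z\in A:(X,z)\in\mathcal R)+\delta$ for all closed $A$, then $X$ and $Z\sim\mu$ can be coupled so that $\P((X,Z)\in\mathcal R)\ge1-\delta$. Apply it to the closed relation $\mathcal R=\{(x,xW):x\in\R^{n\times d},\,W\in O(d,m)\}$, and let $W$ be a measurable minimizer of $\|XW-Z\|_{\rm F}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:complete}]
Suppose that $A$ has no $s$-certificate of cost at most $e^{-s}$. The polynomials $Z_{ij}/R$ certify $\{\|Z\|_{\rm F}\ge R\}$ at cost $(s+1)nm/R^2$. So for large $R$, the compact set $A_R=A\cap\{\|Z\|_{\rm F}\le R\}$ has no $s$-certificate of cost at most $e^{-s}/2$.

The finite sums of squares of cost at most $1$ form a convex subset of $C(A_R)$. By the previous paragraph, it is disjoint from the open convex set $\{F:\min_{A_R}F>2e^s\}$. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $A_R$ under which every such sum has mean at most $2e^s$. Thus, whenever $p$ has profile $r$,
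\[
\int p^2\de\mu\le2e^sN_s(r)\|p\|_2^2\le e^{2s}u_{2s}(r)\|p\|_2^2 .
\]
By Lemma~\ref{lem:poly}(a), $\mu$ is $8s$-spread. Apply Theorem~\ref{thm:core}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:KLinner}]
Let $\alpha_0=\alpha L/c\le\aent(P)$ and $s=n/\alpha_0$. For small $c$ and large $n$, the pair $(s,d)$ satisfies the assumptions of Theorem~\ref{thm:core}. Since $\KL(P_{I/2}\|\gamma)<\infty$, the distribution $P$ has a finite second moment.

Fix $t\in(0,1)$, and let $P'=P_{tI}$ and $\mu=(P')^{\otimes n}$. Then $\iota_U(Z)=\sum_ij_U(z_i)$, where $z_i$ are the rows of $Z$, $j_U=T_U\log f_U$, and $f_U$ is the density of $P_{tU}$. For $0\preceq U\preceq I$, the noise in $P_{tU}$ has covariance at least $(1-t^2)I$. Hence $f_U(y)$ is jointly continuous in $(U,y)$, and $|\log f_U(y)|\le K(1+\|y\|^2)$ for some $K=K(P,t)$; the lower bound follows from Jensen's inequality. So $j_U(z)$ is continuous in $U$ on this compact set and has a $P'$-integrable envelope. For $U\in\cV$, its mean is $\KL(P_{tU}\|\gamma)\le\ell(U)/(2\alpha_0)$.

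Fix $\delta>0$. Let $A$ be the closed set of matrices whose empirical row distribution is within $\delta$ of $P'$ in the bounded Lipschitz metric. By the uniform law of large numbers, the set
\[
E=A\cap\big\{\iota_U\le\tfrac s2(1+\ell(U))\text{ for all positive semidefinite }U\in\cV\big\}
\]
has $\mu(E)\to1$. For $U=(VV^\top)^{1/4}$ we have $\ell(U)\le\Psi_0(V)$. By Lemma~\ref{lem:info}, $\mu(\cdot\,|E)$ is $s$-spread for large $n$. Theorem~\ref{thm:core} gives $\pi_d(A)\to1$.

Since $t$ and $\delta$ are arbitrary, the minimum over $W$ of the distance between $P$ and the empirical row distribution of $XW$ tends to zero in probability. A measurable minimizer shows that $P\in\cuF_{m,\alpha}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:core}

The proof uses two lemmas and a proposition. In what follows, a \emph{test function} is a lower semicontinuous function with values in $[0,\infty]$.

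\begin{lem}[Data-dependent projections]\label{lem:adapt}
Let $Z$ have an $s$-spread law $\mu$, let $m\le M\le s$, and let $N\in\R^{n\times(M-m)}$ be an independent standard Gaussian matrix. Suppose that a probability measure $\nu$ satisfies, for all test functions $\phi$,
\[
\int\phi\de\nu\le e^s\,\E\sup_{U\in O(M,m)}\phi([Z,N]U).
\]
Then $\nu$ is $144s$-spread.
\end{lem}
\begin{proof}
We first check that the law of $[Z,N]$ is $s$-spread on $\R^{n\times M}$. Let $\tilde V$ be $M\times M$ with $\|\tilde V\|_\op<1$. Let $K_{11}$ be the leading $m\times m$ block of $K=(I-\tilde V\tilde V^\top)^{-1}$, and put $V=(I-K_{11}^{-1})^{1/2}$. Block inversion gives $K^{-1}\succeq K_{11}^{-1}\oplus0$, that is, $\tilde V\tilde V^\top\preceq V^2\oplus I$. Eigenvalue interlacing gives $\Psi_0(V)\le\Psi_0(\tilde V)$. By \eqref{eq:dom}, it suffices to bound $T_{V\oplus I}$. This is done by applying the spread inequality for $\mu$ at each fixed value of $N$.

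Let $p$ have profile $r$. For fixed $U\in O(M,m)$, the polynomial $\tilde Z\mapsto p(\tilde ZU)$ has profile $(r,0,\dots,0)$ and norm $\|p\|_2$. By Lemmas~\ref{lem:dim} and \ref{lem:poly}(b),
\[
\int p^2\de\nu\le e^sN_M(r)\,e^su_s(r)^3\|p\|_2^2\le e^{36s}u_{36s}(r)\|p\|_2^2 .
\]
Apply Lemma~\ref{lem:poly}(a).
\end{proof}

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\nu$ be $s$-spread with bounded density $f$, and let $0<\veps\le1/2$. Then
\[
\log\|T_Vf\|_4\le h+2s\Psi_\veps(V)\qquad\text{for all }V\in\cV
\]
holds with $h=5sm$. If $f\le e^H$, it also holds with $h=3\veps^2H+s$.
\end{lem}
\begin{proof}
After rotating $\nu$, we may assume that $V$ is diagonal and nonnegative. Let $U=V^{1/2}$, so that $\Psi_0(U)\le2\Psi_0(V)$. For $\phi\ge0$, Lemma~\ref{lem:rev} with $\psi=\phi^{4/3}$ and the spread inequality give
\[
\int(T_V\phi)^{4/3}\de\nu\le\int\big(T_U[(T_U\psi)^{1/2}]\big)^2\de\nu\le e^{s(1+2\Psi_0(V))}\|\phi\|_{4/3}^{4/3}.
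\]
Since $\langle T_Vf,\phi\rangle=\int T_V\phi\de\nu$, Jensen's inequality and duality yield
\begin{equation}\label{eq:L4}
\log\|T_Vf\|_4\le s+2s\Psi_0(V).
\end{equation}
The first claim follows because $\Psi_0\le\Psi_\veps+2m$.

For the second, write $V=V_1\oplus V_2$, where $V_1$ contains the entries larger than $\veps$, and split $Z=[Z_1,Z_2]$ accordingly. Let $g=T_{V_1\oplus I}f\le e^H$. Its average over $Z_2$ is $\bar g=T_{V_1\oplus0}f$. With $q=1+3\veps^2$, inequality (G1) in the variable $Z_2$ gives
\[
\|T_Vf(Z_1,\cdot)\|_4\le\|g(Z_1,\cdot)\|_q\le e^{3\veps^2H}\,\bar g(Z_1)^{1/q}.
\]
Since $\|\bar g\|_4\ge1$, we get $\|T_Vf\|_4\le e^{3\veps^2H}\|\bar g\|_4$. Apply \eqref{eq:L4} to $V_1\oplus0$.
\end{proof}

\begin{prop}[One round]\label{prop:step}
For each $0<\veps\le1/2$ there is $K(\veps)$ with the following property. Let $A$ be closed, and let $\nu$ be a probability measure on $A$ with bounded density $f$. Suppose that, for some $h\ge1$ and $\lambda\ge m$,
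\begin{equation}\label{eq:hyp}
\log\|T_Vf\|_4\le h+\lambda\Psi_\veps(V)\qquad\text{for all }V\in\cV .
\end{equation}
Let $G\in\R^{n\times D}$ be standard Gaussian, with $D\ge K(\veps)\lambda$. Then, with probability at least $1/2$ over $G$, there is a probability measure $\nu'$ on $\R^{n\times m}$ such that:
\begin{itemize}
\item[(a)] $\nu'$ is carried by the closed set $A_G=\{Y:[Y,G]\text{ reaches }A\}$;
\item[(b)] $\nu'$ has density at most $e^{30h}$;
\item[(c)] $\int\phi\de\nu'\le2\,\E\sup_{U\in O(2m,m)}\phi([Z,N]U)$ for all test functions $\phi$, where $(Z,N)\sim\nu\otimes\gamma$.
\end{itemize}
\end{prop}

The constant $30$ does not depend on $\veps$, which is what makes the iteration contract. We prove the proposition in Section~\ref{sec:step}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:core}]
Let $Z$ have the given $s$-spread law on $A$, and let $N_1,N_2,\dots\in\R^{n\times m}$ be independent standard Gaussian matrices. Let $\mathcal C_j$ be the class of probability measures $\nu$ such that, for all test functions $\phi$,
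\[
\int\phi\de\nu\le2^j\,\E\sup_{U\in O((j+1)m,m)}\phi([Z,N_1,\dots,N_j]U).
\]
If $\nu\in\mathcal C_j$ and $\nu'$ satisfies (c), then $\nu'\in\mathcal C_{j+1}$. To see this, apply the defining inequality to the test function $z\mapsto\E_N\sup_U\phi([z,N]U)$ and move the outer supremum inside $\E_N$. By Lemma~\ref{lem:adapt} with $2s$ in place of $s$, every measure in $\mathcal C_1,\dots,\mathcal C_L$ is $s_1$-spread, where $s_1=288s$.

Fix $\veps=1/14$, $\lambda=2s_1$ and $D=\lceil K(\veps)\lambda\rceil$. Define
\[
H_0=\infty,\qquad H_1=150s_1m,\qquad H_{j+1}=\tfrac12H_j+30s_1\quad(j\ge1).
\]
Since $2^{L-1}\ge m$, we have $H_L\le210s_1$. We claim that, for $0\le j\le L$, if a closed set $A'$ carries some $\nu\in\mathcal C_{j+1}$ whose density is bounded and at most $e^{H_j}$, then
\begin{equation}\label{eq:induct}
\pi_{m+(L-j)D}(A')\ge2^{j-L}e^{-H_L}.
\end{equation}
For $j=L$ this follows from $\pi_m(A')\ge\gamma(A')\ge e^{-H_L}$. Let $j<L$, and assume the claim for $j+1$. Lemma~\ref{lem:smooth} gives \eqref{eq:hyp}, with $h=5s_1m$ if $j=0$ and with $h=3\veps^2H_j+s_1$ otherwise. In both cases $30h\le H_{j+1}$. By Proposition~\ref{prop:step}, with probability at least $1/2$ the set $A'_G$ satisfies the hypothesis of the claim at level $j+1$. If an independent Gaussian matrix $X'$ reaches $A'_G$, then $[X',G]$ reaches $A'$. This proves \eqref{eq:induct}.

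Let $A^\delta$ be the closed $\delta$-neighborhood of $A$. For $t<1$ close to $1$, the matrix $tZ+(1-t^2)^{1/2}N_1$ lies in some bounded subset of $A^\delta$ with probability at least $1/2$. Its law conditioned on this event is in $\mathcal C_1$ and has a bounded density. So \eqref{eq:induct} applies to $A^\delta$ with $j=0$. By compactness of the set of frames, a matrix that reaches every $A^\delta$ reaches $A$. Letting $\delta\to0$ gives
\[
\pi_{m+LD}(A)\ge2^{-L}e^{-210s_1}.
\]
Hence $\pi_k(A)\ge e^{-k}$ for some integer $k$ with $s\le k\le CLs$. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{sec:step}

Put $a=\veps^2/2$, $b=(1-a^2)^{1/2}$ and $\eta=a^2$.

\medskip\noindent{\bf Part (i): The planted model.}
Under a reference measure $\Q$, let $Z,N\in\R^{n\times m}$ and $G\in\R^{n\times D}$ be standard Gaussian, and let $R$ be Haar on $O(m+D,m)$, all independent. Define
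\[
Y_0=aZ+bN,\qquad Y_1=bZ-aN,\qquad Z'=aY_0+b[Y_1,G]R,\qquad\Lambda=\E_\Q[f(Z')\,|\,Z,N,G].
\]
The matrices $Y_0,Y_1,G$ are independent standard Gaussians, and $Z=aY_0+bY_1$. The variable $\Lambda$ is invariant under right rotations of $[Y_1,G]$. Therefore
\[
\E_\Q[f(Z)\chi(\Lambda)]=\E_\Q[f(Z')\chi(\Lambda)]=\E_\Q[\Lambda\chi(\Lambda)]\qquad\text{for all measurable }\chi\ge0 .
\]
In particular, $f(Z)=0$ almost surely on $\{\Lambda=0\}$. So
\[
\de\P:=\frac{f(Z)f(Z')}{\Lambda}\,\mathbf 1_{\Lambda>0}\de\Q
\]
is a probability measure. Under $\P$ we have
\begin{equation}\label{eq:planted}
(Z,N,G)\sim\nu\otimes\gamma\otimes\gamma,\qquad Z'\in A\ \text{ almost surely},\qquad\P(\Lambda<1/8)\le1/8 .
\end{equation}

\noindent{\bf Part (ii): The residual.}
Let $Q$ be the top $m\times m$ block of $R$. The bottom block equals $R_0(I-Q^\top Q)^{1/2}$, where under $\Q$ the frame $R_0$ is Haar on $O(D,m)$ and independent of $Q$. Set
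\[
B=(a^2I+b^2Q^\top Q)^{1/2},\qquad B'=b(I-Q^\top Q)^{1/2},\qquad Y=(aY_0+bY_1Q)B^{-1}.
\]
Then $B^2+B'^2=I$, and
\begin{equation}\label{eq:two}
Z'=YB+GR_0B',\qquad Y=ZV+NV',
\end{equation}
where $V=(a^2I+b^2Q)B^{-1}$ and $V'=ab(I-Q)B^{-1}$ satisfy $V^\top V+V'^\top V'=I$. The first identity in \eqref{eq:two} shows that $Y\in A_G$ almost surely under $\P$. The second shows that $Y=[Z,N]U$ for some $U\in O(2m,m)$.

Under $\Q$ and given $R$, the pair $(Y,G)$ is standard Gaussian, and $\E_\Q[f(Z)|Y,G,R]=T_{V^\top}f(Y)$. Hence the measure $\P((Y,G)\in\cdot\,,\ \Lambda\ge1/8)$ has a density $F$ satisfying
\[
F(y,g)\le8\,\E_Q\big[T_{V^\top}f(y)\,\Lambda_Q(y,g)\big],\qquad\Lambda_Q(y,g):=\int f(yB+gR_0B')\de R_0 .
\]
Here and below, expectations over $Q$ refer to its law under $\Q$. The Minkowski and H\"older inequalities give
\begin{equation}\label{eq:holder}
\|F\|_{4/3}\le8\,\E_Q\big[\|T_{V^\top}f\|_4\,\|\Lambda_Q\|_2\big].
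\end{equation}
Let $Q'$ be the overlap matrix of two independent copies of $R_0$. It is distributed as the top $m\times m$ block of $R_0$. Expanding the square,
\begin{equation}\label{eq:second}
\|\Lambda_Q\|_2^2=\E_{Q'}\langle f,T_Mf\rangle,\qquad M:=B^2+B'Q'B'.
\end{equation}
Use the singular value decomposition to write $M=M_1^\top M_2$, where both factors have singular values $\sigma_j(M)^{1/2}$. Then \eqref{eq:hyp} gives
\begin{equation}\label{eq:M}
\langle f,T_Mf\rangle=\langle T_{M_1}f,T_{M_2}f\rangle\le e^{2h+2\lambda\Psi_\veps(M_1)}.
\end{equation}

\noindent{\bf Part (iii): Singular values.}
We claim that, for some $K_1=K_1(\veps)\ge1$,
\begin{equation}\label{eq:sv}
\Psi_\veps(V)\le K_1\Psi_\eta(Q),\qquad\Psi_\veps(M_1)\le K_1\big(\Psi_\eta(Q)+\Psi_\eta(Q')\big).
\end{equation}
Write $q_i=\sigma_i(Q)$, $q_i'=\sigma_i(Q')$ and $t_i=\max(q_i,q_i')$. Let $\mathcal E_i$ be the span of the right singular vectors of $Q$ with index at least $i$. It has codimension $i-1$ and is preserved by $B$ and $B'$. For a unit vector $x\in\mathcal E_i$ we have $1\le\|B^{-1}x\|\le1/a$. Hence $\|Vx\|\le(a^2+q_i)/a$ and $\|V'x\|\ge ab(1-q_i)$. By the min-max principle,
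\[
\sigma_i(V)\le(a^2+q_i)/a,\qquad1-\sigma_i(V)^2\ge a^2b^2(1-q_i)^2 .
\]
If $q_i\le\eta$, then $\sigma_i(V)\le2a\le\veps$, and the index $i$ does not contribute to $\Psi_\veps(V)$. Otherwise it contributes at most $\log(2e/(a^2b^2(1-q_i)^2))$. This proves the first bound in \eqref{eq:sv}.

The inequality $\|Q'B'x\|\le q_i'\|B'x\|$ holds on a subspace of codimension at most $i-1$. Let $x$ be a unit vector in the intersection of that subspace with $\mathcal E_i$. Since $\|[B,B']\|_\op=1$,
\[
\|Mx\|^2\le\|Bx\|^2+\|Q'B'x\|^2\le1-(1-q_i'^2)\|B'x\|^2\le1-b^2(1-t_i^2)^2 .
\]
So $\sigma_j(M_1)^4\le1-b^2(1-t_i^2)^2$ for $j\in\{2i-1,2i\}$ with $j\le m$. If $t_i\le\eta$, the right side is at most $a^2+2\eta^2\le\veps^4$, and these indices do not contribute to $\Psi_\veps(M_1)$. Otherwise each contributes at most $\log(4e/(b^2(1-t_i)^2))$. This proves the second bound.

\medskip\noindent{\bf Part (iv): Truncation.}
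Choose $K(\veps)$ so that $D\ge600\lceil2K_1\lambda\rceil/\eta^2$. By Lemma~\ref{lem:corner}, both $\E e^{2K_1\lambda\Psi_\eta(Q)}$ and $\E e^{2K_1\lambda\Psi_\eta(Q')}$ are at most $2$. Combining \eqref{eq:hyp} with \eqref{eq:holder}--\eqref{eq:sv},
\[
\|F\|_{4/3}\le8e^{2h}\,\E e^{2K_1\lambda\Psi_\eta(Q)}\big(\E e^{2K_1\lambda\Psi_\eta(Q')}\big)^{1/2}\le32e^{2h}.
\]
Let $\tau=2^{29}e^{8h}$ and $F_1=F\mathbf 1_{F\le\tau}$. Then $\int(F-F_1)\de\gamma\le\tau^{-1/3}\|F\|_{4/3}^{4/3}\le1/8$. By \eqref{eq:planted}, $\int F_1\de\gamma\ge3/4$.

Since $G$ is standard Gaussian under $\P$, for almost every $g$ the measure $F_1(\cdot,g)\gamma$ is dominated by the conditional law of $Y$ given $G=g$. Its mass $w(g)$ is at most $1$ and has mean at least $3/4$. So $w(G)\ge1/2$ with probability at least $1/2$. On this event, let $\nu'$ have density $F_1(\cdot,G)/w(G)$.

Property (a) holds because $Y\in A_G$. Property (b) holds because $2\tau\le e^{30h}$. Property (c) holds because $Y=[Z,N]U$ and, by \eqref{eq:planted}, the conditional law of $(Z,N)$ given $G$ is $\nu\otimes\gamma$.\qed

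\section{Proofs for Section~\ref{sec:sup}: Supervised learning}

\begin{proof}[\bf Proof of Theorem~\ref{thm:interp}]
Let $P^\pm$ be $\gamma$ conditioned on $\{\pm h\ge\kappa\}$, and let $P$ be either of these measures. It is invariant under the group, and $\chi^2(P\|\gamma)\le1/\theta$. Identify the degree-$r$ Hermite component of its density isometrically with a symmetric tensor $t_r\in(\R^m)^{\otimes r}$. Then
\[
\chi^2(P_V\|\gamma)=\sum_{r\ge1}\langle t_r,(VV^\top)^{\otimes r}t_r\rangle\le\sum_{r\ge1}\langle t_r,(VV^\top\otimes I^{\otimes(r-1)})t_r\rangle=\tr(VV^\top\Sigma),
\]
where $\Sigma\succeq0$ is the sum over $r\ge1$ of the partial traces of $t_rt_r^\top$ over the last $r-1$ factors. We have $\tr\Sigma=\chi^2(P\|\gamma)$. The matrix $\Sigma$ commutes with the group, so its top eigenspace has dimension at least $m/2$. Thus $\|\Sigma\|_\op\le2/(\theta m)$ and
\[
\chi^2(P_V\|\gamma)\le\frac{2\|V\|_{\rm F}^2}{\theta m}\le\frac{2\ell(V)}{\theta m}\,.
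\]
The quantity $1+\chi^2$ is multiplicative over products. So $\mu=\bigotimes_iP^{y_i}$ has $\ind(\mu)\le2n/(\theta m)$. Apply Theorem~\ref{thm:main} with $s=cd/L$. On the event $XW=Z$, all $n$ margin constraints hold.
\end{proof}

\section{Auxiliary lemmas}

\begin{lem}\label{lem:rev}
For positive semidefinite $U\in\cV$ and $\psi\ge0$, we have pointwise
\[
\big(T_{U^2}[\psi^{3/4}]\big)^{4/3}\le\big(T_U[(T_U\psi)^{1/2}]\big)^2,\qquad\big(T_{U^2}[\psi^{1/2}]\big)^2\le\exp\big(T_U\log T_U\psi\big).
\]
\end{lem}
\begin{proof}
We may assume $U=\operatorname{diag}(v_j)$. Fix $Z$. With $G,G'$ independent standard Gaussian matrices, let
\[
Y=ZU+G(I-U^2)^{1/2},\qquad Y'=YU+G'(I-U^2)^{1/2}=ZU^2+\tilde G(I-U^4)^{1/2}.
\]
The matrix $\tilde G$ is standard Gaussian. In column $j$, its correlation with $G$ is $v_j/(1+v_j^2)^{1/2}\le2^{-1/2}$. Also $T_U\psi(Y)=\E[\psi(Y')|G]$. Apply (G2) to $\psi(Y')$ as a function of $\tilde G$, with $(p,q)=(3/4,1/2)$ and with $(p,q)=(1/2,0)$.
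\end{proof}

\begin{lem}\label{lem:corner}
Let $\eta\in(0,1)$, let $k\ge m$ be an integer, and let $N\ge600k/\eta^2$. If $Q$ is the top $m\times m$ block of a Haar frame in $O(N,m)$, then $\E e^{k\Psi_\eta(Q)}\le2$.
\end{lem}
\begin{proof}
Write $Q=\Gamma(\Gamma^\top\Gamma+S)^{-1/2}$, where $\Gamma\in\R^{m\times m}$ is standard Gaussian and $S$ is an independent Wishart matrix with $N-m$ degrees of freedom. The eigenvalues of $F=\Gamma S^{-1}\Gamma^\top$ are $F_i=q_i^2/(1-q_i^2)$, where $q_i=\sigma_i(Q)$.

Let $w_j(\nu)$ denote the determinant of a $j\times j$ standard Wishart matrix with $\nu$ degrees of freedom. It is a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-j+1}$. Fix $j\le m$, and let $H\in\R^{m\times j}$ be an independent standard Gaussian matrix. Keeping only the top $j$ eigenvalues of $F$ gives
\[
\det(H^\top FH)\ge F_1\cdots F_j\cdot w_j(j),
\]
with $w_j(j)$ independent of $F$. On the other hand, for a fixed $j\times m$ matrix $J$ of rank $j$, the matrix $(JS^{-1}J^\top)^{-1}$ is Wishart with $N-2m+j$ degrees of freedom and scale $(JJ^\top)^{-1}$ \cite[Thm.~3.2.11]{Mui82}. Taking $J=H^\top\Gamma$,
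\[
\det(H^\top FH)\stackrel{\rm d}{=}\frac{w_j(m)\,w_j'(m)}{w_j(N-2m+j)}\,,
\]
with independent factors. Recall that $\E(\chi_\nu^2)^k=\prod_{t=0}^{k-1}(\nu+2t)$ and that $\E(\chi_\nu^2)^{-k}=\prod_{t=1}^k(\nu-2t)^{-1}$ for $\nu>2k$. These give
\[
\E(F_1\cdots F_j)^k\le\Big(\frac{(3k)^2\,(2/N)}{k/e}\Big)^{jk}=\Big(\frac{18ek}{N}\Big)^{jk}.
\]
If $q_i>\eta$, then $e/(1-q_i)\le2eF_i/\eta^2$. Summing over the number $j$ of such indices,
\[
\E e^{k\Psi_\eta(Q)}\le\sum_{j\ge0}\Big(\frac{36e^2k}{\eta^2N}\Big)^{jk}\le2 .\qedhere
\]
\end{proof}

The last lemma amplifies a small probability of reaching a set. Its first step bounds the gain from one more dimension by a Dirichlet form, as in Rossman's argument over finite fields \cite{Ros19}.

\begin{lem}\label{lem:amp}
Let $A$ be closed and $k\ge m$. If $\pi_k(A)\ge e^{-k}$, then $\pi_d(A)\ge1-e^{-k}$ for all $d\ge Ck$.
\end{lem}
\begin{proof}
Write $\pi_d=\pi_d(A)$. Fix $d\ge m$ and let $D=d+1$. Let $f$ be the indicator that a matrix in $\R^{n\times D}$ reaches $A$. It is invariant under right rotations. Let $\Pi$ denote averaging over the first column, and let $X'$ be $X\in\R^{n\times D}$ with that column resampled. If $f(X')=0$, the other $d$ columns do not reach $A$. Hence
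\begin{equation}\label{eq:dir}
\pi_{d+1}-\pi_d\ge\P(f(X)=1,\,f(X')=0)=\langle f,(I-\Pi)f\rangle .
\end{equation}

Identify the degree-$r$ Hermite component $f_r$ of $f$ with a symmetric tensor in $(\R^n\otimes\R^D)^{\otimes r}$. If it is nonzero, let $t$ be its normalization, and write $\langle J\rangle=\langle t,Jt\rangle$ for an operator $J$. Let $e_{ab}^{(i)}$ be the matrix unit acting on $\R^D$ in the $i$-th factor. Put $E_{ab}=\sum_ie_{ab}^{(i)}$ and $N_a=E_{aa}$. The operator $N_a$ counts the degree in column $a$. These operators commute and sum to $r$, and $\Pi$ is the projection onto $\ker N_1$. Let $x=r/D$. By symmetry, $\langle N_1\rangle=x$ and $\langle N_1^2\rangle+(D-1)\langle N_1N_2\rangle=Dx^2$. As $\langle N_1^2\rangle\ge x^2$, we get $\langle N_1N_2\rangle\le x^2$.

Rotation invariance of $t$ gives $E_{12}t=E_{21}t$. A rotation by $\pi/4$ conjugates $N_1-N_2$ into $E_{12}+E_{21}$. Therefore
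\[
\langle(N_1-N_2)^2\rangle=4\|E_{12}t\|^2=4\sum_{i,j}\langle e_{21}^{(i)}e_{12}^{(j)}\rangle\le4\langle N_2\rangle+4\langle N_1N_2\rangle .
\]
For the last step, the terms with $i=j$ sum to $\langle N_2\rangle$. For $i\ne j$, the operator $e_{21}^{(i)}e_{12}^{(j)}$ is a partial isometry between the ranges of the projections $e_{11}^{(i)}e_{22}^{(j)}$ and $e_{22}^{(i)}e_{11}^{(j)}$, so its expectation is at most the average of theirs. We conclude that $\langle N_1^2\rangle\le2x+3x^2$. By Cauchy--Schwarz,
\[
\langle I-\Pi\rangle\ge\frac{\langle N_1\rangle^2}{\langle N_1^2\rangle}\ge\frac{x}{2+3x}\ge\frac{1-e^{-r/D}}5\qquad(r\ge1).
\]
Multiply by $\|f_r\|_2^2$ and sum over $r$. With $\rho=e^{-1/D}$, \eqref{eq:dir} becomes $\pi_{d+1}-\pi_d\ge\frac15\langle f,(I-T_{\rho I})f\rangle$.

Let $u=\min(\pi_{d+1},1-\pi_{d+1})$, and suppose $u>0$. Let $\xi,\xi'$ be independent standard normal variables, choose $z\ge0$ with $\P(\xi>z)=u$, and put $\tau=(1-\rho^2)^{1/2}\ge D^{-1/2}$. By (G3),
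\[
\langle f,(I-T_{\rho I})f\rangle\ge\P(\xi>z,\ \rho\xi+\tau\xi'\le z)\ge\P(z<\xi\le z+\tau)\,\P(\xi'\le-1).
\]
The Gaussian hazard rate on $[z,\infty)$ is at least $c\sqrt{\log(1/u)}$. Thus
\[
\pi_{d+1}-\pi_d\ge c\,u\min\Big\{1,\sqrt{\log(1/u)/(d+1)}\Big\}.
\]

Now suppose that $N>k$ and $\pi_N<1-e^{-k}$. For $k\le d<N$ we have $u\ge e^{-k}$, so the increment is at least $cu\sqrt{\log(1/u)/N}$. For $1\le j\le2k$, the condition $2^{-j-1}<u\le2^{-j}$ confines $\pi_{d+1}$ to two intervals of length $2^{-j-1}$. It can therefore hold for at most $2+C\sqrt{N/j}$ values of $d$. Summing over $j$ gives $N-k\le4k+C\sqrt{Nk}$, and hence $N\le Ck$.
\end{proof}

\end{document}
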